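# Undersampled Sparse Recovery in Large but Structured Noise without Initialization: Guarantees for Moving Supports

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider causal recovery of $s$-sparse vectors $S_t\in\mathbb R^n$ from $M_t=AS_t+BL_t+E_t$, where $L_t$ is arbitrarily large noise in an unknown $r$-dimensional subspace and $E_t$ is a small error. Guarantees for recursive methods start from an accurate subspace or support estimate. We show that neither is needed when the support moves. We assume that at most $s_a$ indices enter, and at most $s_a$ leave, per frame, and that each index is active in fewer than half of the blocks of a sliding window. The noise must excite its subspace in every block and be incoherent with $A$. A deterministic polynomial-time algorithm then recovers $S_t$ exactly if $E_t=0$, and stably if the error is small relative to the nonzero entries. With a constant number of blocks of length $O(s/s_a+r)$, restricted isometry of order $s+rs_a$, up to logarithms, is enough. Suppose further that the blocks have length $O(s/s_a)$, that $(r+1)s_a\le s^{1-\gamma}$ for a fixed $\gamma>0$, and that $n$ and the dynamic range are polynomial in $s$. Then, for a fixed dense noise subspace, one Gaussian matrix with $O(s)$ rows works with high probability for all such sequences at once. This order is optimal, and it avoids the $s\log(n/s)$ rows that restricted isometry requires.**

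## I. Introduction

The goal of this paper is to recover a sequence of sparse vectors $S_t$, causally, from the measurements

$$M_t=AS_t+BL_t+E_t. \tag{1}$$

Here $A$ and $B$ are $m\times n$ matrices. The vector $L_t$ may be much larger than $S_t$ but lies in an unknown subspace of dimension $r$, and $E_t$ is a small unstructured error. In functional MRI, $A=B$ is a partial Fourier matrix, $S_t$ is the activation and $L_t$ is the background.

Lois, Vaswani and Qiu [1] studied this model for supports of size $s$ that change by $s_a\ll s$ indices per frame. Their algorithm, ReProMoCS, projects out an estimate of the noise subspace and passes the previous support to modified-CS [2]. Its guarantee has three limitations. It needs an accurate initial subspace. Its hypotheses involve the algorithm's own estimates. Finally, it needs restricted isometry of order above $s$, which forces $m\gtrsim s\ln(n/s)$ [3, Ch. 10], so slow support change improves only a constant.

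We remove the first two limitations for supports that keep moving. For Gaussian matrices and sufficiently slow motion we also remove the third.

The main observation is that *motion forces rank*. Indices that become active at different times create a triangular submatrix of the signal, whatever their amplitudes. Hence any $h$ active rows of the signal have rank of order at least $h/s_a$, even after the noise is cancelled by linear combinations of frames. Rank is what subspace methods need in order to find a support.

### A. Related Work and Contribution

For $A=I$, the ReProCS approach [4] has been developed into complete guarantees that involve no algorithm estimates [5], [6]. These still start from a subspace estimate. Batch robust PCA needs no initialization, but it assumes either random supports [7] or a condition at least as strong as $rs\lesssim n$ [8]–[10]. The deterministic conditions of [11] for the undersampled problem also involve the product of rank and sparsity.

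Without low-dimensional noise, the recursive guarantees surveyed in [12] assume that the first frame is recovered separately, usually from extra measurements. The time-invariant bounds of [13] use restricted isometry. For one fixed support estimate, $O(s+s_a\ln(n/s_a))$ Gaussian measurements suffice [14]. The bound in [14] that covers all support estimates retains the term $s\ln(n/s)$.

Our algorithm descends from MUSIC and the rank-aware pursuits for jointly sparse vectors [15]–[17], and we borrow their subspace score. The closest result is that of Blanchard and Davies [18], who showed that rank reduces the $\ln n$ factor for Gaussian matrices. In these works rank is a hypothesis on the signal, and there is no large interference. The MUSIC-based tracker of [19] needs a correct initial support.

Under the assumptions of Sec. II we prove the following.

1. Theorem 4.1 is a deterministic guarantee with no initial subspace, no initial support and no condition on algorithm estimates. It does not depend on the magnitude or condition number of the noise.
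2. Corollary 4.2 applies it to restricted isometries, including partial Fourier matrices. For a window of $O(s/s_a+r)$ frames, the required order is $s+rs_a$ up to logarithms. Thus the rank multiplies the rate of change rather than the sparsity.
3. Corollary 4.3 gives $m=O(s)$ for Gaussian matrices in the regime stated in the abstract. For a single frame with $n/s$ polynomially large, recovery from so few Gaussian measurements is believed to be computationally hard even when $r=0$; see [20].
4. Proposition 4.4 gives lower bounds on noise amplification and on the number of measurements needed by modified-CS.

Our result does not contain that of [1]. We require the support to turn over, and we pay $rs_a$ where a method given the subspace can pay $r$. We have not optimized constants.

### B. Notation

We write $X'$ for the transpose, $X^\dagger$ for the pseudo-inverse, and $\|\cdot\|$ for the Euclidean or spectral norm. The columns of $X$ indexed by $T$ form $X_T$, and the rows indexed by $T$ form $X^T$. A *basis matrix* has orthonormal columns. The restricted isometry constant (RIC) of order $k$ is $\delta_k(A)$.

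**Definition 1.1** ([1]). *For a basis matrix $Q$, let $\kappa_{k,A}(Q):=\max_{|T|\le k}\|A_T'Q\|$ and $\kappa_k(Q):=\kappa_{k,I}(Q)$.*

## II. Problem Formulation and Model Assumptions

At time $t$ we use the window of the last $w=pg$ frames, split into $p$ consecutive blocks $J_1,\dots,J_p$ of length $g$. Collecting (1) over the window gives

$$\mathbf M=A\mathbf S+\mathbf L+\mathbf E,$$

where $\mathbf L$ has columns $BL_u$. All assumptions concern this one window.

### A. Model on $S_t$

Let $T_u$ be the support of $S_u$. An index is *active* in a block if it belongs to $T_u$ for some $u$ in that block.

**Assumption 2.1.** *Within the window:*

1. *$|T_u|\le s$, and the nonzero entries have magnitudes in $[S_{\min},S_{\max}]$;*
2. *$|T_u\setminus T_{u-1}|\le s_a$ and $|T_{u-1}\setminus T_u|\le s_a$;*
3. *every index is active in fewer than $p/2$ blocks.*

The union $\mathcal T$ of the supports in the window has size at most $\bar s:=s+ws_a$.

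For example, take an object of length $s$ that advances $s_a$ positions per frame and does not return within the window. It satisfies the assumption with $g=s/s_a$, $p=5$ and $\bar s=6s$. Its amplitudes may be constant, random or adversarial.

The fraction $1/2$ cannot be improved. Consider constant noise $v$ with signal $e_1$ on the first half of the window. It gives the same data as constant noise $v+Ae_1$ with signal $-e_1$ on the second half.

### B. Model on $L_t$

**Assumption 2.2.** *We have $\operatorname{rank}\mathbf L\le r$ and $\|\mathbf E\|\le\xi$, and for some $\Gamma\ge1$,*

$$\mathbf L\mathbf L'\preceq\Gamma^2\,\mathbf L_{J_k}\mathbf L_{J_k}',\qquad k=1,\dots,p.$$

Let $Q$ be a basis matrix for $\operatorname{range}(\mathbf L)$. Drift of the subspace, and new directions that are still weak, can be counted in $\mathbf E$. No independence among $\mathbf S$, $\mathbf L$ and $\mathbf E$ is assumed.

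**Lemma 2.3.** *Suppose the columns of $\mathbf L$ are i.i.d. zero-mean Gaussian with any covariance of rank at most $r$, and $g\ge16r$. Then the inequality above holds with $\Gamma=3\sqrt p$, with probability at least $1-(p+1)e^{-g/32}$.*

### C. Matrix Conditions and their Relation with RIC

To go below $s\ln(n/s)$ rows, we allow each column submatrix a few exceptional singular values.

**Definition 2.4.** *Let $R\ge0$ and $0<\epsilon\le1$. The matrix $A$ has the* restricted isometry property with exceptions, *$\mathrm{RIPE}(k,R,\epsilon)$, if for every $|T|\le k$:*

1. *$\|A_Tx\|\ge\epsilon\|x\|$ for all $x$;*
2. *$A_T=F+\tilde F$, where $\frac34\|x\|\le\|Fx\|\le\frac54\|x\|$ for all $x$, and $\|\tilde F\|_F^2\le R/16$.*

*Let $\nu_k(Q)$ be the smallest distance from a unit vector in $\operatorname{range}(Q)$ to $\operatorname{range}(A_T)$, over all $|T|\le k$. If $\mathbf L=0$, set $\nu_k(Q)=1$.*

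Throughout, $N$ is a positive integer with $2N\le n$.

**Lemma 2.5.** *If $\delta_{2N}(A)\le0.4$, then $A$ has $\mathrm{RIPE}(2N,0,3/4)$. If also $\kappa_{N,A}(Q)\le1/2$, then $\nu_N(Q)\ge3/4$.*

**Lemma 2.6.** *Let $A$ have i.i.d. $\mathcal N(0,1/m)$ entries, with $m\ge256N$ and $r\le N$. Suppose that $\operatorname{range}(Q)$ is contained in one of the following:*

- *$\operatorname{range}(AP)$, for a fixed $n\times r$ basis matrix $P$ with $\kappa_N(P)\le1/2$ (the case $B=A$);*
- *a fixed $r$-dimensional subspace of $\mathbb R^m$.*

*Then, with probability at least $1-4e^{-N}$, $A$ has $\mathrm{RIPE}(2N,R,\epsilon)$ and $\nu_N(Q)\ge\epsilon/3$, where*

$$R=\frac{96N}{m}\ln\frac{en}{N},\qquad \epsilon=\frac14\Big(\frac{en}{N}\Big)^{-10N/m}.$$

## III. The Recovery Algorithm

### A. Finding a Superset of the Support

Algorithm 1 projects out the columns selected so far and scores all columns against the principal subspace of what remains. The highest score may belong to a wrong column. We therefore spread one unit of credit over the high-scoring columns, and select a column once its credit reaches one. This is a deterministic substitute for sampling in proportion to the score.

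**Algorithm 1.** *Input:* $A$, $\mathbf M$, $N$, $\xi$.

Set $\Omega=\emptyset$ and $x_1=\dots=x_n=0$. Repeat the following $N$ times, then return $\Omega$.

1. Let $\Phi=I-A_\Omega A_\Omega^\dagger$.
2. Let $Z$ be the orthogonal projector onto the span of the left singular vectors of $\Phi\mathbf M$ whose singular values exceed $2\xi$.
3. Compute $z_j=\|ZAe_j\|^2$. Let $\mathcal C$ index the $N$ largest scores, and let $W=\sum_{j\in\mathcal C}z_j$.
4. If $W>0$, add $z_j/W$ to $x_j$ for each $j\in\mathcal C$.
5. Set $\Omega=\{j:x_j\ge1\}$.

### B. Estimating the Signal

Each block is used to predict the current noise. The resulting estimate is accurate on the indices that are inactive in that block, so a median over blocks is accurate everywhere.

**Algorithm 2.** *Parameters:* $p$, $g$, $N$, $\xi$, $\Gamma$, $\omega$. At each time $t\ge w$:

1. Run Algorithm 1 on the window, and let $\Phi=I-A_\Omega A_\Omega^\dagger$.
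2. For each $k$, choose $\hat c_k$ to minimize $\|\Phi(M_t-\mathbf M_{J_k}c)\|$ subject to $\|c\|\le\Gamma$.
3. Let $\hat S^{(k)}$ equal $A_\Omega^\dagger(M_t-\mathbf M_{J_k}\hat c_k)$ on $\Omega$ and zero elsewhere.
4. Output the entrywise median $\hat S_t$ of $\hat S^{(1)},\dots,\hat S^{(p)}$, and $\hat T_t=\{i:|(\hat S_t)_i|>\omega\}$.

The work per frame is polynomial: $N$ rounds of standard matrix computations, and $p$ norm-constrained least squares problems.

## IV. Performance Guarantees

Define

$$D:=2ps_a\log_2(2wS_{\max}/S_{\min})\ \text{ if }\xi>0,\qquad D:=2ps_a\ \text{ if }\xi=0.$$

**Theorem 4.1.** *Suppose that the window ending at $t$ satisfies Assumptions 2.1 and 2.2, and that $A$ has $\mathrm{RIPE}(2N,R,\epsilon)$ with*

$$N\ge144\,\bar s+48\,D\,(r+R+1)\,\epsilon^{-2}\ln(2\bar s). \tag{2}$$

1. *If $\xi\le\epsilon S_{\min}/(18\Gamma)$, then Algorithm 1 returns $\Omega\supseteq\mathcal T$ with $|\Omega|\le N$.*
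2. *Suppose also that $\nu_N(Q)\ge\nu>0$ and $\xi\le\epsilon\nu S_{\min}/(18\Gamma)$. Then Algorithm 2, with $\omega=6\Gamma\xi/(\epsilon\nu)$, satisfies*

$$\hat T_t=T_t\qquad\text{and}\qquad\|\hat S_t-S_t\|\le\frac{6\sqrt p\,\Gamma}{\epsilon\nu}\,\xi .$$

When $\xi=0$, recovery is exact and the amplitudes are unrestricted. Part 1 needs no incoherence between the noise and $A$.

No estimate is carried from one time to the next, so errors do not propagate. If the noise subspace is replaced abruptly, the guarantee is suspended for fewer than $w$ frames. It then resumes, provided the new subspace satisfies the hypotheses. The change times need not be known.

**Corollary 4.2** (restricted isometries). *Let Assumptions 2.1 and 2.2 hold, and let $N\ge144\bar s+86D(r+1)\ln(2\bar s)$. If*

$$\delta_{2N}(A)\le0.4,\qquad\kappa_{N,A}(Q)\le1/2,\qquad\xi\le S_{\min}/(32\Gamma),$$

*then $\hat T_t=T_t$ and $\|\hat S_t-S_t\|\le11\sqrt p\,\Gamma\xi$.*

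A random partial Fourier matrix with $O(N\log^2N\log n)$ rows meets the RIC condition with high probability [21]. For real signals, stack its real and imaginary parts.

**Corollary 4.3** (Gaussian matrices). *Let $N=150\bar s\le n/2$, and suppose that*

$$\Delta:=\frac{\bar s}{D\,(r+\ln n)\ln(2\bar s)}\ge2^{14},\qquad m\ge N\max\Big\{256,\ \frac{40\ln(en/N)}{\ln\Delta}\Big\}.$$

*Let $A$, the noise subspace and $\epsilon$ be as in Lemma 2.6. With probability at least $1-4e^{-N}$, the following holds simultaneously for every window that satisfies Assumptions 2.1 and 2.2 with $\xi\le\epsilon^2S_{\min}/(54\Gamma)$:*

$$\hat T_t=T_t,\qquad\|\hat S_t-S_t\|\le288\sqrt p\,\Gamma\,(en/N)^{20N/m}\,\xi .$$

The signals may depend on $A$, and the time horizon is unlimited. For $J$ noise subspaces fixed in advance, the failure probability is at most $4Je^{-N}$.

To obtain the claim in the abstract, fix $p$ and $\beta,\gamma>0$. Suppose that $g=O(s/s_a)$, that $n$ and $S_{\max}/S_{\min}$ are at most $s^\beta$, and that $(r+1)s_a\le s^{1-\gamma}$. Then $\bar s=O(s)$ and $\Delta\ge s^{\gamma/2}$ for large $s$. Hence **$m=O(s)$ suffices**. No method can use $m<s$, even when it knows the support.

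The next result gives two further limits, both valid without low-dimensional noise.

**Proposition 4.4.** *Let $r=0$, $p\ge3$, $g\ge2$, $s=gs_a$ even, $n>2s$ and $S_{\max}>S_{\min}$. Let $A$ be any $m\times n$ matrix.*

1. *Suppose that modified-CS with the true previous support, $\min\|x_{T_{t-1}^c}\|_1$ subject to $Ax=AS_t$, returns $S_t$ for every sequence obeying Assumption 2.1. Then*
$$m\ge\frac{s\ln(n/2s)}{4\ln(1+s/s_a)}.$$
2. *Suppose that the columns of $A$ have norm at most one. For all small enough $\xi$, every estimator has worst-case error at least $\frac{\xi}{2}\big((n/2s)^{s/4m}-1\big)$.*

Consider the case $\bar s=O(s)$. By part 2, a noise amplification of the form $(n/s)^{\Theta(s/m)}$ in Corollary 4.3 is unavoidable. By part 1, whenever $\ln\Delta$ is comparable to $\ln(s/s_a)$, we need no more measurements, in order, than modified-CS needs with a perfect initialization and no noise.

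## V. Proofs

Theorem 4.1 rests on two main lemmas. Lemma 5.1 turns motion into rank. Lemma 5.3 turns rank into progress of Algorithm 1.

By Assumption 2.2, $\mathbf L$ and $\mathbf L_{J_k}$ have the same range. The matrix $C_k:=\mathbf L_{J_k}^\dagger\mathbf L$ therefore satisfies

$$\mathbf L=\mathbf L_{J_k}C_k,\qquad C_kC_k'\preceq\Gamma^2I. \tag{3}$$

Let $\iota_k:\mathbb R^g\to\mathbb R^w$ place a vector on block $J_k$.

### A. Motion Forces Rank

**Lemma 5.1.** *For every nonempty $H\subseteq\mathcal T$ there is a subspace $\mathcal V\subseteq\ker\mathbf L$, of dimension at least $|H|/D$, on which $\mathbf S^H$ is injective. If $\xi>0$, then moreover*

$$\|\mathbf S^Hc\|\ge\frac{S_{\min}}{3\Gamma}\|c\|\qquad\text{for all }c\in\mathcal V.$$

*Proof.* Each $i\in H$ is inactive on some block, and is active either after or before that block. By pigeonhole, at least $|H|/(2p)$ indices share the same block $J_k$ and the same side. Assume that they are active after $J_k$. The other case is symmetric, with deletions in place of additions.

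For such an index $i$, let $b_i$ be its first active time after $J_k$. Then $i\in T_{b_i}\setminus T_{b_i-1}$, so at most $s_a$ indices share a value of $b_i$. Choose $\rho\ge|H|/(2ps_a)$ of them with $b_{i_1}<\dots<b_{i_\rho}$.

Let $\Theta$ be the $\rho\times\rho$ submatrix of $\mathbf S$ with rows $i_1,\dots,i_\rho$ and columns $b_{i_1},\dots,b_{i_\rho}$. It is triangular, and its diagonal entries have magnitude at least $S_{\min}$.

For $y\in\mathbb R^\rho$, let $\tilde y\in\mathbb R^w$ carry $y$ at the times $b_{i_j}$, and put $c(y)=\tilde y-\iota_kC_k\tilde y$. The two terms have disjoint supports, and the chosen rows vanish on $J_k$. Together with (3), this gives

$$\mathbf Lc(y)=0,\qquad\|y\|\le\|c(y)\|\le\sqrt2\,\Gamma\|y\|,\qquad\|\mathbf S^Hc(y)\|\ge\|\Theta y\|.$$

If $\xi=0$, take $\mathcal V=c(\mathbb R^\rho)$.

If $\xi>0$, let $K=wS_{\max}/S_{\min}$, so that $\|\Theta\|\le KS_{\min}$. Let $\rho_1$ be the number of singular values of $\Theta$ that are at least $S_{\min}/2$. Then

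$$S_{\min}^\rho\le|\det\Theta|\le(KS_{\min})^{\rho_1}(S_{\min}/2)^{\rho-\rho_1}.$$

Hence $\rho_1\ge\rho/\log_2(2K)\ge|H|/D$. Let $y$ range over the span of the corresponding right singular vectors, and use $2\sqrt2<3$. ∎

### B. Progress of Algorithm 1

**Lemma 5.2.** *Let $A$ have $\mathrm{RIPE}(2N,R,\epsilon)$.*

1. *Let $\Omega$ and $H$ be disjoint, each of size at most $N$. Then $G=(I-A_\Omega A_\Omega^\dagger)A_H$ has all singular values at least $\epsilon$, and at most $R$ of them are below $1/2$.*
2. *If $Z$ is an orthogonal projector of rank $d$ and $|T|\le N$, then $\|ZA_T\|_F^2\le2(d+R)$.*

*Proof.* The injective linear map $x\mapsto y=(x,-A_\Omega^\dagger A_Hx)$ satisfies $A_{H\cup\Omega}\,y=Gx$ and $\|y\|\ge\|x\|$. So $\|Gx\|\ge\epsilon\|x\|$.

Write $A_{H\cup\Omega}=F+\tilde F$ as in Definition 2.4. If $\|Gx\|\le\|x\|/2$ on a subspace of dimension $j$, then $\|\tilde Fy\|\ge\|y\|/4$ on its image. Thus $j/16\le\|\tilde F\|_F^2\le R/16$.

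For part 2, the decomposition of $A_T$ gives $\|ZA_T\|_F\le\frac54\sqrt d+\frac14\sqrt R$. Now apply Cauchy–Schwarz. ∎

Put $q=r+R+1$ and $\Lambda=24Dq/\epsilon^2$. Condition (2) reads $N\ge144\bar s+2\Lambda\ln(2\bar s)$. In particular, $N\ge72\bar s$ and $N\ge\Lambda$. Each round hands out at most one unit of credit, so $|\Omega|\le N$ at all times.

**Lemma 5.3.** *Assume the hypotheses of Theorem 4.1, part 1. Consider a round that starts with $H=\mathcal T\setminus\Omega$ of size $h\ge1$. In that round, the indices of $H$ receive total credit at least $\min\{1/72,\ h/\Lambda\}$.*

*Proof.* Let $G=\Phi A_H$, let $P_G$ be the orthogonal projector onto its range, and set $\mu=\operatorname{tr}(ZP_G)$ and $d=\operatorname{rank}Z$. We have

$$\Phi\mathbf M=G\mathbf S^H+\Phi\mathbf L+\Phi\mathbf E,\qquad\|(I-Z)\Phi\mathbf M\|\le2\xi .$$

*Step 1: $\mu$ is large.* Take $c\in\mathcal V$ from Lemma 5.1, and let $v=G\mathbf S^Hc=\Phi\mathbf Mc-\Phi\mathbf Ec$. Then $\|(I-Z)v\|\le3\xi\|c\|$. If $\xi>0$, then

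$$\|v\|\ge\frac{\epsilon S_{\min}}{3\Gamma}\|c\|\ge6\xi\|c\|.$$

So $\|Zv\|^2\ge\frac34\|v\|^2$, and this also holds when $\xi=0$. These vectors $v$ form a subspace of $\operatorname{range}(G)$ of dimension at least $h/D$. Therefore

$$\mu\ge\frac{3h}{4D}. \tag{4}$$

*Step 2: the total score is small.* Let $\mathcal W=\operatorname{range}(G)+\operatorname{range}(\Phi\mathbf L)$. Every unit vector in $\operatorname{range}(Z)$ equals $\Phi\mathbf Mc$ for some $c$ with $\xi\|c\|\le1/2$. It is therefore within distance $1/2$ of $\mathcal W$. Thus $\operatorname{tr}(ZP_{\mathcal W})\ge3d/4$, where $P_{\mathcal W}$ projects onto $\mathcal W$.

Since $P_{\mathcal W}-P_G$ is a projector of rank at most $r$, we get $d\le\frac43(\mu+r)$. By Lemma 5.2,

$$W\le2(d+R)\le3(\mu+q). \tag{5}$$

*Step 3: the score of $H$ is large.* Since $Z=Z\Phi$, the score of $H$ is $Y:=\sum_{i\in H}z_i=\operatorname{tr}(ZGG')$. By Lemma 5.2, $GG'\succeq\epsilon^2P_G$, and $GG'\succeq\frac14(P_G-P_0)$ for a projector $P_0$ of rank at most $R$. Hence

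$$Y\ge\max\{\epsilon^2\mu,\ (\mu-R)/4\}. \tag{6}$$

In particular $Y>0$, so $W>0$.

*Step 4: the credit.* Every index outside $\mathcal C$ has score at most $W/N$. So $H$ receives credit at least $Y/W-h/N$.

If $\mu\ge2q$, then (5) and (6) give $Y\ge\mu/8$ and $W\le9\mu/2$. The credit is at least $\frac1{36}-\frac{\bar s}{N}\ge\frac1{72}$.

If $\mu<2q$, then $W\le9q$, while (4) and (6) give $Y\ge3\epsilon^2h/(4D)$. So $Y/W\ge2h/\Lambda$. The credit is at least $h/\Lambda$, because $N\ge\Lambda$. ∎

### C. Proof of Theorem 4.1

*Part 1.* Consider the potential $X=\sum_{i\in H}(2-x_i)$, where $H=\mathcal T\setminus\Omega$. Initially $X\le2\bar s$. While $H$ is nonempty, $1<X\le2|H|$.

In each round, $X$ falls by at least the credit given to $H$. This includes indices that leave $H$: such an index removes a term larger than one and has received at most one unit. By Lemma 5.3, each round with $H\ne\emptyset$ either lowers $X$ by at least $1/72$, or multiplies it by at most $1-1/(2\Lambda)$.

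Suppose that $H$ is still nonempty after $N$ rounds. Then $X>1$, so there were fewer than $144\bar s$ rounds of the first kind and fewer than $2\Lambda\ln(2\bar s)$ of the second. This contradicts (2).

*Part 2.* Since $\nu\le1$, part 1 applies, and so $\Phi A\mathbf S=0$. Let $e\in\mathbb R^w$ be the coordinate vector of time $t$, and define

$$u_k=e-\iota_k\hat c_k,\qquad u_k^*=e-\iota_kC_ke.$$

Both vectors have norm at most $2\Gamma$. By (3), $\mathbf Lu_k^*=0$, and $C_ke$ is feasible in step 2 of Algorithm 2. Hence

$$\|\Phi\mathbf Mu_k\|\le\|\Phi\mathbf Mu_k^*\|\le2\Gamma\xi .$$

It follows that $\|\Phi\mathbf Lu_k\|\le4\Gamma\xi$. The definition of $\nu_N(Q)$ then gives $\|\mathbf Lu_k\|\le4\Gamma\xi/\nu$.

Thus $\hat S^{(k)}=\mathbf Su_k+f_k$, where $f_k$ equals $A_\Omega^\dagger(\mathbf L+\mathbf E)u_k$ on $\Omega$ and zero elsewhere. It satisfies

$$\|f_k\|\le\frac{6\Gamma\xi}{\epsilon\nu}=\omega .$$

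Fix an index $i$. If $i$ is inactive on $J_k$, then $(\mathbf Su_k)_i=(S_t)_i$. This holds for a strict majority of the blocks, so the median satisfies

$$|(\hat S_t-S_t)_i|\le\max_k|(f_k)_i|.$$

Summing squares gives $\|\hat S_t-S_t\|\le\sqrt p\,\omega$. Each entry has error at most $\omega\le S_{\min}/3$, so $\hat T_t=T_t$. ∎

### D. Proofs of the Lemmas of Section II and the Corollaries

We use three standard facts; see [22] for the first two.

- **(G1)** For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the events $\sigma_{\max}>\sqrt a+\sqrt b+u$ and $\sigma_{\min}<\sqrt a-\sqrt b-u$ has probability at most $e^{-u^2/2}$.
- **(G2)** A standard Gaussian vector lies farther than $u$ from a closed set of measure at least $1/2$ with probability at most $e^{-u^2/2}$.
- **(G3)** For $0<\theta<1$, the Chernoff bound gives $\Pr(\chi^2_m\le\theta m)\le(e\theta)^{m/2}$.

*Proof of Lemma 2.3.* Write $\mathbf L=FX$, where $F$ is fixed and $X$ is $r\times w$ standard Gaussian. Apply (G1) with $u=\sqrt g/4$. With the stated probability, $X_{J_k}X_{J_k}'\succeq(g/4)I$ for all $k$, and $XX'\preceq(9w/4)I$. ∎

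*Proof of Lemma 2.5.* The singular values of $A_T$ lie in $[\sqrt{0.6},\sqrt{1.4}]\subset[\frac34,\frac54]$, so we may take $\tilde F=0$. For $|T|\le N$ and a unit vector $v\in\operatorname{range}(Q)$, we have $\|A_TA_T^\dagger v\|\le\|A_T'v\|/\sqrt{0.6}$. Hence $\nu_N(Q)^2\ge1-0.25/0.6>9/16$. ∎

*Proof of Lemma 2.6.* Let $y=\ln(en/N)\ge\ln(2e)$ and $\ell=Ny$. Definition 2.4 passes to subsets, so it suffices to treat the sets with $|T|=2N$. There are at most $e^{2\ell}$ of them. Fix one, and consider first the case $B=A$.

By (G1), the singular values of $A_T$ lie in $[\frac34,\frac54]$ with probability at least $1-2e^{-m/128}\ge1/2$. By (G2), $A_T$ is within Frobenius distance $\sqrt{6\ell/m}=\sqrt R/4$ of such a matrix, except with probability $e^{-3\ell}$. This is condition 2 of Definition 2.4.

Let $V$ be the span of $\operatorname{range}(P)$ and the coordinate vectors in $T$, so that $\dim V\le3N$. By (G1), the restriction of $A$ to $V$ has norm at most $K_0=2+\sqrt{6\ell/m}$, except with probability $e^{-3\ell}$.

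Take an $(\epsilon/K_0)$-net of the unit sphere of $V$ with at most $(3K_0/\epsilon)^{3N}$ points. By (G3), a fixed unit vector $x$ has $\|Ax\|\le2\epsilon$ with probability at most $(4\epsilon)^m$. So some net point has this property with probability at most

$$(12K_0)^{3N}(4\epsilon)^{m-3N}\le e^{6\ell}e^{-9\ell}=e^{-3\ell}.$$

Here we used $12K_0\le24+2\sqrt y\le e^{2y}$ and $4\epsilon=e^{-10\ell/m}$. Outside these events,

$$\|Ax\|\ge\epsilon\|x\|\qquad\text{for all }x\in V, \tag{7}$$

which contains condition 1 of Definition 2.4.

The union over all $T$ fails with probability at most $3e^{-\ell}\le3e^{-N}$. Also $\|AP\|\le2$, except with probability $e^{-N}$. For any $N$-sparse $x$ and any $a$, (7) and $\kappa_N(P)\le1/2$ now give

$$\|APa-Ax\|\ge\epsilon\|Pa-x\|\ge\tfrac{\sqrt3}{2}\,\epsilon\|a\|\ge\tfrac{\epsilon}{3}\|APa\|.$$

For a fixed subspace of $\mathbb R^m$, rotation invariance of $A$ lets us replace that subspace by the range of an independent $m\times r$ matrix $A^\circ$ with the same entry distribution. Repeat the argument for $[A\ A^\circ]$, with $P$ consisting of the last $r$ coordinate vectors and $T\subseteq\{1,\dots,n\}$. ∎

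*Proof of the corollaries.* Corollary 4.2 is Theorem 4.1 with $R=0$ and $\epsilon=\nu=3/4$, by Lemma 2.5.

For Corollary 4.3, note that $r\le N$, and apply Lemma 2.6. The bound on $m$ gives $R+1\le\ln n$ and $\epsilon^{-2}\le16\sqrt\Delta$. The second term of (2) is therefore at most $768\,\bar s/\sqrt\Delta\le6\bar s$, so (2) holds. Apply Theorem 4.1 with $\nu=\epsilon/3$. ∎

### E. Proof of Proposition 4.4

We adapt the packing argument of [23]. By [3, Lemma 10.12], there are at least $(n/2s)^{s/4}$ subsets $U_j\subset\{1,\dots,n\}$ of size $s/2$ whose pairwise intersections have size less than $s/4$. We also use the volume bound: a $b$-separated subset of a ball of radius $a$, in a normed space of dimension at most $m$, has at most $(1+2a/b)^m$ points.

Any set of size $s$ can occur as $T_t$, with any $s_a$ of its elements added last. To see this, keep the support empty until the last block and then add $s_a$ indices per frame.

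*Part 1.* Let $x\in\{0,\pm1\}^n$ have between $s_a$ and $s$ nonzero entries. Let $Az=Ax$, and put $v=x-z$. Choose $T_t\supseteq\operatorname{supp}x$ so that its last additions $T_+$ lie in $\operatorname{supp}x$. On $T_+$, give $S_t$ signs opposite to those of $v$.

Comparing $S_t$ with the feasible point $S_t+\eta v$ for small $\eta>0$ gives $\|v_{T_+}\|_1\le\|v_{T_t^c}\|_1$. Hence $s_a-\|z_{T_+}\|_1\le\|z_{T_t^c}\|_1$, and so $\|z\|_1\ge s_a$.

Equip $\operatorname{range}(A)$ with the norm $y\mapsto\min\{\|z\|_1:Az=y\}$. The points $A\mathbf 1_{U_j}$ have norm at most $s/2$ and, by the previous paragraph, are $s_a$-separated. Therefore $(1+s/s_a)^m\ge(n/2s)^{s/4}$.

*Part 2.* Let $\theta=(n/2s)^{s/4m}-1$. Averaging over signs gives sign vectors $x_j$ supported on $U_j$ with $\|Ax_j\|^2\le s/2$. By the volume bound, two of their images are within distance $2\sqrt{s/2}/\theta$. The difference $x$ of these two vectors is $s$-sparse and has $\|x\|\ge\sqrt{s/2}$. Thus $\|Ax\|\le2\|x\|/\theta$.

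Rescale $x$ so that $\|x\|=\theta\xi$. Take a sequence as above with $T_t\supseteq\operatorname{supp}x$ and magnitudes strictly between $S_{\min}$ and $S_{\max}$. For small $\xi$, the two last frames $S_t\pm x/2$, with errors $E_t=\mp Ax/2$, are both admissible and produce the same data. Any estimator has error at least $\theta\xi/2$ on one of them. ∎

## References

[1] B. Lois, N. Vaswani, and C. Qiu, "Performance guarantees for undersampled recursive sparse recovery in large but structured noise," in *IEEE GlobalSIP*, 2013.

[2] N. Vaswani and W. Lu, "Modified-CS: Modifying compressive sensing for problems with partially known support," *IEEE Trans. Signal Process.*, 2010.

[3] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[4] C. Qiu, N. Vaswani, B. Lois, and L. Hogben, "Recursive robust PCA or recursive sparse recovery in large but structured noise," arXiv:1211.3754.

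[5] P. Narayanamurthy and N. Vaswani, "Nearly optimal robust subspace tracking," arXiv:1712.06061.

[6] P. Narayanamurthy and N. Vaswani, "Fast robust subspace tracking via PCA in sparse data-dependent noise," arXiv:2006.08030.

[7] E. J. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?" *J. ACM*, 2011.

[8] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo, and A. S. Willsky, "Rank-sparsity incoherence for matrix decomposition," *SIAM J. Optim.*, 2011.

[9] D. Hsu, S. M. Kakade, and T. Zhang, "Robust matrix decomposition with sparse corruptions," *IEEE Trans. Inf. Theory*, 2011.

[10] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain, "Non-convex robust PCA," in *NIPS*, 2014.

[11] M. Mardani, G. Mateos, and G. B. Giannakis, "Recovery of low-rank plus compressed sparse matrices with application to unveiling traffic anomalies," arXiv:1204.6537.

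[12] N. Vaswani and J. Zhan, "Recursive recovery of sparse signal sequences from compressive measurements: A review," arXiv:1602.04518.

[13] J. Zhan and N. Vaswani, "Time invariant error bounds for modified-CS based sparse signal sequence recovery," arXiv:1305.0842.

[14] H. Mansour and R. Saab, "Recovery analysis for weighted $\ell_1$-minimization using a null space property," arXiv:1412.1565.

[15] P. Feng and Y. Bresler, "Spectrum-blind minimum-rate sampling and reconstruction of multiband signals," in *ICASSP*, 1996.

[16] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, 2012.

[17] K. Lee, Y. Bresler, and M. Junge, "Subspace methods for joint sparse recovery," arXiv:1004.3071.

[18] J. D. Blanchard and M. E. Davies, "Recovery guarantees for rank aware pursuits," *IEEE Signal Process. Lett.*, vol. 19, no. 7, 2012.

[19] J. M. Kim, O. K. Lee, and J. C. Ye, "Exact dynamic support tracking with multiple measurement vectors using compressive MUSIC," arXiv:1110.0378.

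[20] D. Gamarnik and I. Zadik, "Sparse high-dimensional linear regression. Estimating squared error and a phase transition," *Ann. Statist.*, 2022.

[21] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," in *SODA*, 2016.

[22] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[23] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, 2010.
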